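# The loss of robustness caused by taking pairwise differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many robust estimators, including the regression estimators based on differences of residuals, depend on the data only through the distribution of their pairwise differences. A proportion $\epsilon$ of outliers affects a proportion of almost $2\epsilon$ of these differences. We find how much robustness must be lost as a result, for normal models of any fixed dimension. Two distinct covariance matrices can always be confused with strictly less contamination when only the distribution of the differences is available. However, as $\epsilon\to0$, the ratio of the two contamination levels is only
$$1+\frac{\pi^2/3+o(1)}{\log(1/\epsilon)},$$
with the same constant in every dimension and for all matrices. This is also the asymptotic factor by which differencing raises the minimax bias for a regression coefficient, for a scale parameter and, if the covariance of the carriers is known, for the vector of slopes. The resulting expansions give the minimax bias among all estimators when each pair of observations has its own location and its own outlier distribution.

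AMS subject classification: 62F35, 62J05.

KEY WORDS AND PHRASES: Robust regression, minimax bias, symmetrization, GS-estimators, fixed effects, Beurling's function, phase retrieval.

## 1 Introduction

Suppose that the nominal model for a sample $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$ is
$$y_i=\alpha+\theta'x_i+\sigma u_i,\qquad 1\le i\le n. \tag{1}$$
The carriers $x_i$ are normal with nonsingular covariance matrix $A$, and the errors $u_i$ are standard normal and independent of them. Thus $z_i$ is normal in dimension $d=p+1$, and its covariance matrix $\Sigma$ determines $\theta$, $\sigma$ and $A$. For a distribution $F$ on $\mathbb R^d$, we describe an unknown location and a proportion $\epsilon$ of outliers by the neighborhood
$$V_\epsilon(F)=\{(1-\epsilon)F(\cdot-\mu)+\epsilon Q:\ \mu\in\mathbb R^d,\ Q\text{ any distribution}\}.$$
We write $V_\epsilon(\Sigma)$ when $F=N(0,\Sigma)$.

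A standard way to remove the intercept, and to gain efficiency, is to work with the differences $z_i-z_j$. The Theil–Sen slope (Sen, 1968), the scale estimator $Q_n$ (Rousseeuw and Croux, 1993) and the GS-estimators (Croux, Rousseeuw and Hössjer, 1994) are built in this way. The same step is used for scatter matrices (Dümbgen and Tyler, 2005), panel data (Aquaro and Čížek, 2013) and cellwise robust regression (Raymaekers and Rousseeuw, 2026).

The effect of this step on the maximum asymptotic bias was studied by Berrendero and Romo (1998), whose paper is the closest to the present one. Among the regression estimators that minimize a monotone scale of the absolute differences of residuals, they showed that a quantile is minimax. Its maxbias at the normal model is $0.59$ for $\epsilon=0.05$ and $1.78$ for $\epsilon=0.20$. The corresponding values for the residuals themselves are $0.49$ and $1.37$ (Yohai and Zamar, 1993).

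This comparison does not tell us whether the loss is due to the differences or to the way they are used. In both classes the maxbias is at best of order $\sqrt\epsilon$, while the best possible order is $\epsilon$ (He and Simpson, 1993; Gao, 2020). One recovers the order $\epsilon$ by regarding the differences as a normal sample with a proportion $2\epsilon-\epsilon^2$ of arbitrary outliers. For small $\epsilon$, however, that argument doubles the optimal bound.

In this paper we allow every functional of the distribution of the differences. We show that, at the normal model and as $\epsilon\to0$, taking differences amounts to replacing $\epsilon$ by
$$\epsilon\left\{1+\frac{\pi^2/3+o(1)}{\log(1/\epsilon)}\right\}. \tag{2}$$
So the factor two can be removed completely, but a logarithmic loss remains which no such functional can avoid. To establish this loss we construct contaminated normal distributions with different nominal covariance matrices and exactly the same distribution of differences. We know of no earlier sharp bound for this class of functionals.

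Several of our tools are borrowed. Two-point bias bounds and minimum distance constructions go back to Huber (1964), Donoho and Liu (1988) and He and Simpson (1993). We use deconvolution kernels, as in Stefanski and Carroll (1990), and an extremal function of Beurling (Vaaler, 1985). Matching characteristic functions is a known source of lower bounds under mean-shift contamination (Kotekal and Gao, 2025; Diakonikolas, Iakovidis, Kane and Liu, 2026). Here the outliers are arbitrary and it is the moduli that must be matched, which is a phase retrieval problem (Rosenblatt, 1984).

Section 2 defines the class of functionals. Section 3 states the main theorem and Section 4 gives two examples. Minimax biases are obtained in Section 5. The appendix contains the proofs.

## 2 Difference functionals

Let $H^*$ be the distribution of $z_1-z_2$, where $z_1$ and $z_2$ are independent with distribution $H$. We call $T$ a *difference functional* if $T(H)$ depends only on $H^*$. No monotonicity, continuity or equivariance is required. For each trial slope, the distribution of a difference of two residuals is a projection of $H^*$. Hence all the estimators of Berrendero and Romo (1998) belong to this class.

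For two nominal distributions define
$$
\begin{aligned}
e(F_1,F_2)&=\inf\{\epsilon:\ H_1=H_2\text{ for some }H_1\in V_\epsilon(F_1),\ H_2\in V_\epsilon(F_2)\},\\
e^*(F_1,F_2)&=\inf\{\epsilon:\ H_1^*=H_2^*\text{ for some }H_1\in V_\epsilon(F_1),\ H_2\in V_\epsilon(F_2)\}.
\end{aligned}
$$
These are the amounts of contamination needed to confuse $F_1$ with $F_2$ before and after taking differences. Clearly $e^*\le e$. The equality $H_1^*=H_2^*$ holds if and only if the characteristic functions of $H_1$ and $H_2$ have the same modulus.

For centered normal distributions with densities $\varphi_1$ and $\varphi_2$,
$$e=\frac{v}{1+v},\qquad v=\int(\varphi_2-\varphi_1)_+. \tag{3}$$
Indeed, with both locations at zero, the neighborhoods meet exactly when $(1-\epsilon)\int\max(\varphi_1,\varphi_2)\le1$. Other locations cannot reduce this integral. To see this, diagonalize both covariance matrices and center one coordinate at a time: two symmetric unimodal functions overlap most when their centers agree.

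## 3 The cost of taking differences

Our main result compares the two thresholds.

**Theorem 1** *Fix $d\ge1$. Let $F_i=N(0,\Sigma_i)$, where $\Sigma_1\ne\Sigma_2$ are positive definite.*

*(a) We always have $e^*<e$.*

*(b) As $e\to0$, uniformly in $\Sigma_1$ and $\Sigma_2$,*
$$\frac{e}{e^*}=1+\frac{\pi^2/3+o(1)}{\log(1/e)}.$$

The constant has the following informal explanation. Only a proportion $\epsilon^2$ of the differences involve two outliers. All the others contain a normal term, which can be deconvolved up to the frequency $\sqrt{2\log(1/\epsilon)}$ at which its characteristic function falls to $\epsilon$. Thus $H^*$ fails to locate detail finer than $h=2\pi/\sqrt{2\log(1/\epsilon)}$.

The contamination may therefore fill the gap between $\varphi_1$ and $\varphi_2$ on a grid of mesh $h$. Where the densities cross, the gap behaves like $|x|$, and summing $|x|$ over a grid through zero saves mass $h^2/6$ compared with integrating it. For normal densities the total relative saving is also $h^2/6$, and this equals $\pi^2/\{3\log(1/\epsilon)\}$.

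The absence of a first-order loss does not depend on normality.

**Theorem 2** *Let $F_\delta$, $\delta\ge0$, have even densities $f_\delta$ on $\mathbb R^d$ such that $f_\delta=f_0+\delta\dot f+o(\delta)$ in $L^1$, with $\dot f\neq0$. If the characteristic function of $F_0$ is nonzero on a dense set, then $e^*(F_0,F_\delta)/e(F_0,F_\delta)\to1$ as $\delta\to0$.*

This covers, for instance, the Student, Laplace and logistic scale families.

## 4 Examples

Let $\varphi$ denote the standard normal density in the relevant dimension, $E$ the expectation under it, and $\Phi$ the univariate distribution function. For a symmetric matrix $\Delta$, with operator norm $\|\Delta\|$, put
$$g_\Delta(z)=z'\Delta z-\operatorname{tr}\Delta .$$
The density of $N(0,I+2\Delta)$ is $(1+g_\Delta)\varphi+O(\|\Delta\|^2)$ in every Schwartz seminorm. By (3), the matrices $I$ and $I+2\Delta$ have
$$e=\tfrac12E|g_\Delta|+O(\|\Delta\|^2). \tag{4}$$

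### 4.1 A regression slope

In model (1) take $A=I$ and $\sigma=1$, and compare the slopes $0$ and $\theta$. Since $E|\theta'x\,y|=2|\theta|/\pi$, we obtain $e=|\theta|/\pi+O(|\theta|^2)$. This gives the familiar lower bound $\pi/2$ for the contamination sensitivity (see Martin, Yohai and Zamar, 1989, and He and Simpson, 1993).

For $p=1$, the Theil–Sen slope has influence function $\pi\{2\Phi(x)-1\}\{2\Phi(y)-1\}$. Its sensitivity is $\pi$, twice the bound.

### 4.2 A scale parameter

For $d=1$ and standard deviations $1$ and $\sigma$, formula (4) gives $e=2\varphi(1)|\log\sigma|+O(\log^2\sigma)$.

Consider a quantile of fixed order of $|z_1-z_2|$, such as $Q_n$, and let $u$ be its nominal value. Moving the outliers from zero to infinity changes its logarithm, to first order, by
$$\frac{2\epsilon\{2\Phi(u)-1\}}{\sqrt2\,u\,\varphi(u/\sqrt2)}\ge2\sqrt2\,\epsilon ,$$
where the inequality follows from Jensen's inequality. This exceeds the unavoidable range $\epsilon/\{2\varphi(1)\}$ by a factor of at least $4\sqrt2\varphi(1)\approx1.37$.

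The next section shows that the factors $2$ and $1.37$ can both be reduced to $1+o(1)$.

## 5 Minimax bias theory

We consider three problems, each with a loss for an estimate $t$.

**(I)** *A coefficient or contrast $v'\theta$* in model (1), with $v\neq0$ fixed and all parameters unknown. The loss is $|t-v'\theta|/\{\sigma(v'A^{-1}v)^{1/2}\}$.

**(II)** *The vector $\theta$* in model (1), with $A$ known and the other parameters unknown. The loss is $\{(t-\theta)'A(t-\theta)\}^{1/2}/\sigma$.

**(III)** *The standard deviation $\sigma$* of a univariate normal distribution with unknown mean. The loss is $|\log(t/\sigma)|$.

The maxbias of $T$ is the supremum of the loss of $T(H)$ over the allowed matrices $\Sigma$ and all $H\in V_\epsilon(\Sigma)$. Let $B_{\rm all}(\epsilon)$ be its infimum over all functionals, and $B_{\rm diff}(\epsilon)$ its infimum over difference functionals.

To define an optimal functional, let $\rho(P,P')$ be the supremum of $|P(C)-P'(C)|$ over intersections $C$ of at most $d$ half-spaces. Let $\mathcal C_\epsilon(\Sigma)$ be the convex hull of $\{H^*:H\in V_\epsilon(\Sigma)\}$, and put
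$$\Theta_\epsilon(P)=\{\Sigma\text{ allowed}:\ \rho(P,P')\le\epsilon^2\text{ for some }P'\in\mathcal C_\epsilon(\Sigma)\}.$$
We take $T_\epsilon(H)$ to be the center of the smallest ball containing the values of the parameter on $\Theta_\epsilon(H^*)$. In (II) the ball is defined by $A$, and in (III) the logarithmic scale is used. If the set of values is empty or unbounded, $T_\epsilon(H)$ is arbitrary.

**Theorem 3** *Let $\gamma=\pi/2$ in problems (I) and (II), and $\gamma=1/\{4\varphi(1)\}$ in problem (III). For fixed dimension, as $\epsilon\to0$,*
$$B_{\rm diff}(\epsilon)=\gamma\epsilon\left\{1+\frac{\pi^2/3+o(1)}{\log(1/\epsilon)}\right\}, \tag{5}$$
*whereas $B_{\rm all}(\epsilon)=\gamma\epsilon+O(\epsilon^2)$. The maxbias of $T_\epsilon$ also has the expansion (5).*

With a single sample, the use of differences is a choice. In the model of Neyman and Scott (1948), and in two-period panels with fixed effects, the loss is forced by the data. Suppose that we observe $n$ independent pairs, the $j$-th consisting of two independent draws from some $H_j\in V_\epsilon(\Sigma)$. The matrix $\Sigma$ is common, but the location and the outlier distribution may change arbitrarily with $j$.

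Let $B_{\rm pair}(\epsilon)$ be the infimum of the numbers $b$ for which some sequence of estimators satisfies
$$\sup_{\Sigma,H_1,\dots,H_n}\Pr(\text{loss}>b)\to0\quad\text{as }n\to\infty .$$
The estimators may be any functions of the $2n$ observations, with outer probability used if necessary.

**Theorem 4** *In each of the three problems, for fixed dimension and as $\epsilon\to0$, $B_{\rm pair}(\epsilon)$ has the expansion (5).*

These results concern bias only. The functional $T_\epsilon$ uses the value of $\epsilon$, and we make no claim about its efficiency or its computation. The term $\pi^2/\{3\log(1/\epsilon)\}$ still exceeds one at $\epsilon=0.05$, so (5) should not be used as a numerical approximation at such levels.

## Appendix. Proofs

Put $L=\log(1/\epsilon)$, and write $\epsilon_+$ for any quantity of the form (2). The Fourier transform is $\hat f(t)=\int e^{it'z}f(z)dz$, and the *spectrum* of $f$ is the support of $\hat f$. The operator $m(D)$ multiplies $\hat f$ by $m$.

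Fix a radial Schwartz probability density $K$ on $\mathbb R^d$ whose transform is nonnegative and supported in the unit ball. The normalized square of the transform of a small nonnegative radial bump has these properties. Note that $K\le K(0)$. Put $K_h(z)=h^{-d}K(z/h)$.

Lemmas 1 and 2 show what can be learned from differences. Lemmas 3 to 5 construct the least favorable contamination.

**Lemma 1** *Fix $0<c<2$, let $\epsilon$ be small, and suppose that $I\in\Theta_\epsilon(P)$. Every $\Sigma_i\in\Theta_\epsilon(P)$ has the form $I+2\Delta_i$ with $\|\Delta_i\|=O(\epsilon)$. Put $g_i=g_{\Delta_i}$. There are subprobability measures $Q_i$, one for each $\Sigma_i$, such that*
$$E\psi(g_i-g_j)+\epsilon\int\psi\,d(Q_i-Q_j)=O(\epsilon/L^2) \tag{6}$$
*for every even continuous $\psi$ with $|\psi|\le1$ and spectrum in the ball of radius $t_0=\sqrt{(2-c)L}$. The constants depend only on $c$ and $d$.*

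*Proof:* Choose $P_i\in\mathcal C_\epsilon(\Sigma_i)$ with $\rho(P,P_i)\le\epsilon^2$. Since $P_i\ge(1-\epsilon)^2N(0,2\Sigma_i)$, the distributions $N(0,2\Sigma_i)$ and $N(0,2I)$ differ by $O(\epsilon)$ on every half-space. Hence $\|\Delta_i\|=O(\epsilon)$.

Let $w(z)=K(z/L)/K(0)$. Then $0\le w\le1$ and $1-w(z)=O(|z|^2/L^2)$, and $\psi w$ has spectrum in $\{|t|\le t_0+1\}$. Define $G$ by letting $\hat G(t)$ be $e^{|t|^2/2}$ times a smooth radial cutoff that passes from one to zero between the radii $t_0+1$ and $t_0+2$. The even Schwartz function $\chi=G*(\psi w)$ satisfies $\chi*\varphi=\psi w$.

The $L^1$ norms of $G$ and $\partial_1\cdots\partial_dG$ are at most a power of $L$ times $e^{(t_0+2)^2/2}$, and $\|\psi w\|_1=O(L^d)$. Thus, for small $\epsilon$,
$$\|\chi\|_\infty+\|\partial_1\cdots\partial_d\chi\|_1\le\epsilon^{-1+c/4}.$$
Writing $\chi$ as an integral of indicators of orthants gives $|\int\chi\,d(P_i-P_j)|\le2\epsilon^{1+c/4}$.

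After a translation, each $H\in V_\epsilon(\Sigma_i)$ equals $\varphi+r$, where $r=g_i\varphi+\epsilon(Q-\varphi)+O(\epsilon^2)$ in total variation. Moreover,
$$\int\chi\,dH^*=\int\chi\,(\varphi*\varphi)+2\int\psi w\,dr+O(\epsilon^2\|\chi\|_\infty).$$
Average this over the mixture defining $P_i$, and let $Q_i$ be $w$ times the average of the distributions $Q$. We obtain (6) with $E\psi w(g_i-g_j)$ as its first term. Removing $w$ from that term costs $O(\epsilon/L^2)$. ∎

The next lemma uses the odd part of Beurling's function,
$$\Psi(x)=\frac{\sin^2\pi x}{\pi^2}\left\{\frac2x+\sum_{n\ge1}\left[\frac1{(x-n)^2}-\frac1{(x+n)^2}\right]\right\}.$$
By Vaaler (1985, Theorem 6), $\Psi'$ is integrable, and $J(t)=\frac12\int e^{-2\pi itx}\Psi'(x)dx$ equals $\pi t(1-|t|)\cot\pi t+|t|$ for $0<|t|<1$ and zero for $|t|\ge1$. In particular, $\Psi$ has spectrum in $[-2\pi,2\pi]$.

The expansion $\pi^2/\sin^2\pi x=\sum_{n\in\mathbb Z}(x-n)^{-2}$ gives, for $x>0$,
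$$1-\Psi(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{n\ge0}\frac1{(x+n)^2(x+n+1)^2}\in[0,1].$$
So $|\Psi|\le1$, and $\omega(x)=|x|-x\Psi(x)$ is nonnegative, bounded and $O(x^{-2})$. In the normalization used for $J$, the transform of $\operatorname{sgn}-\Psi$ is $\{1-J(t)\}/(\pi it)$. Since $1-J(t)\sim\pi^2t^2/3$, differentiation at zero yields
$$\int\omega(x)dx=1/6. \tag{7}$$

**Lemma 2** *Fix $\eta>0$. For $\|\Delta\|=1$, $g=g_\Delta$ and $h>0$, there is an even continuous $\psi$ with $|\psi|\le1$ and spectrum in the ball of radius $(2\pi+\eta)/h$ such that, uniformly in $\Delta$ as $h\to0$,*
$$E\psi g\ge\{1-h^2/6-o(h^2)\}E|g|.$$

*Proof:* Put $b=h/\eta$ and
$$\psi(z)=\int K_b(z-w)\,\Psi\left(\frac{g(w)+\nabla g(w)'(z-w)}{h|\nabla g(w)|}\right)dw .$$
This function is even and bounded by one. For almost every $w$ the integrand has the required spectrum as a function of $z$, and so does $\psi$.

By compactness it suffices to consider sequences with $h\to0$ along which $\Delta$ converges. Then $E|g|$ has a positive limit. Let $Z$ and $V$ be independent with densities $\varphi$ and $K$, and set
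$$a=2\Delta(Z-bV),\qquad r=b^2V'\Delta V,\qquad U=\frac{g(Z)-r}{h|a|}.$$
We have $E\psi g=Eg(Z)\Psi(U)$, and $|U|\to\infty$ almost surely. Also,
$$|g|-g\Psi(U)\le h|a|\omega(U)+2|r|\,1\{|g|\le|r|\}+|r|\,|\operatorname{sgn}U-\Psi(U)| .$$
Since $|r|\le h^2|V|^2/\eta^2$, the last two terms have expectation $o(h^2)$ by dominated convergence.

For the first term, let $\Lambda(u)=\int_0^u\omega$, so that $|\Lambda|\le1/12$ by (7). For fixed $V$, the vector field $a\Lambda(U)$, set to zero where $a=0$, is locally Lipschitz in $Z$ with derivatives of at most linear growth. Gaussian integration by parts gives
$$E[\omega(U)\,a'\nabla U]=E[(2g(Z)-2bZ'\Delta V)\Lambda(U)]\le\tfrac16E|g|+O(h).$$
Direct differentiation shows that
$$a'\nabla U=\frac{|a|}h+\frac{2a'\Delta V}{\eta|a|}-2U\frac{a'\Delta a}{|a|^2}.$$
The last two terms are bounded in total by $2|V|/\eta+2|U|$. As $(1+|u|)\omega(u)$ is bounded and vanishes at infinity, they contribute $o(1)$. Hence $E[h|a|\omega(U)]\le h^2E|g|/6+o(h^2)$. ∎

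Apply Lemma 2 to the direction of $\Delta_i-\Delta_j$ with $h=(2\pi+\eta)/t_0$, and insert the resulting $\psi$ in (6). Since $c$ and $\eta$ can be arbitrarily small, we get
$$E|g_i-g_j|\le2\epsilon_+, \tag{8}$$
uniformly over $P$ and the members of $\Theta_\epsilon(P)$, whenever $I\in\Theta_\epsilon(P)$.

We now turn to the construction. Let $k$ be the one-dimensional marginal of $K$, and put $p_0=k*x_+$ and $c_K=\frac12\int x^2k(x)dx$. The first step is a one-dimensional profile which saves mass and has almost no content near one frequency.

**Lemma 3** *Let $0<\eta<1$ and $s=2\pi-\eta$. There are smooth even functions $m_0$ and $m_1$, with*

- *$m_0=1$ for $|t|\le s-\eta$ and $m_0=0$ for $|t|\ge s$,*
- *$m_1=0$ for $|t|\le s$ and $m_1=1$ for $|t|\ge2\pi$,*

*and a compactly supported Lipschitz function $p_1$ such that, with $p_2(x)=p_1(-x)$,*
$$p_0+p_1\ge0,\qquad\int p_1\le-c_K-\tfrac1{12}+\eta,$$
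$$\|m_0(D)(p_1-p_2)\|_1\le\eta,\qquad\|(1-m_0-m_1)(D)p_1\|_1\le\eta .$$

*Proof:* Let $\Pi(x)=\sum_{j=1}^N2c_j\cos2\pi jx$, where $c_j=(1-\eta)\{1-j/(N+1)\}$. Positivity of the Fejér kernel gives $1+\Pi\ge\eta$. Take $N$ so large that $\sum2c_j/(2\pi j)^2>1/12-\eta/2$.

The function $\xi=k/k(0)$ takes values in $[0,1]$ and is the characteristic function of a symmetric distribution $\nu$ on $[-1,1]$. For small $\alpha>0$ and a number $\beta$ to be chosen, put
$$R(x)=\xi(\alpha x)\{x\Pi(x)+\beta\alpha\sin((s+2\alpha)x)\}.$$
This is an odd Schwartz function with spectrum in $\{|t|\ge s+\alpha\}$. Integration by parts and the Riemann–Lebesgue lemma give, as $\alpha\to0$,
$$\int_0^\infty x\xi(\alpha x)\cos tx\,dx\to-t^{-2}\quad(t\ne0),\qquad\int_0^\infty\alpha\xi(\alpha x)\sin((s+2\alpha)x)dx\to0,$$
$$\int_0^\infty\alpha\xi(\alpha x)\sin((s+2\alpha)x)\cos sx\,dx\to\frac12\int_0^\infty\xi(y)\sin2y\,dy=\int\frac{\nu(dt)}{4-t^2}>0 .$$
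We can therefore choose $\beta$, bounded as $\alpha\to0$, so that $\int_0^\infty R(x)\cos sx\,dx=s^{-2}$. Fix $\alpha$ so small that $\int_0^\infty R<-1/12+\eta/2$ and $|\beta|\alpha(s+2\alpha)\le\eta$. The latter condition ensures that $x+R(x)\ge0$ for $x\ge0$.

The function $p_0-x_+$ is even and integrable, with integral $c_K$ and transform $\{1-\hat k(t)\}/t^2$. Define
$$q=R\,1_{(0,\infty)}-(p_0-x_+).$$
Then $q$ is Lipschitz, $p_0+q\ge0$ and $\int q<-c_K-1/12+\eta/2$. Furthermore $q(x)-q(-x)=R(x)$. Since $\hat R(s)=\hat k(s)=0$, the choice of $\beta$ gives $\hat q(\pm s)=0$.

Take a smooth even bump $m$, supported in $[-1,1]$ and equal to one near zero, and put $m^\tau(t)=m((|t|-s)/\tau)$. If $\check m$ is the inverse transform of $m$, the relation $\hat q(\pm s)=0$ implies
$$\|m^\tau(D)q\|_1\le2\int|q(y)|\,\|\check m(\cdot-\tau y)-\check m\|_1dy\to0\quad\text{as }\tau\to0 .$$
Fix $\tau<\eta$ for which this is less than $\eta$. Set $m_0=(1-m^\tau)1_{\{|t|<s\}}$ and $m_1=(1-m^\tau)1_{\{|t|>s\}}$, so that $m_0(D)R=0$.

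Finally, let $p_1$ be $q$ times a sufficiently wide smooth cutoff with values in $[0,1]$. This preserves the first inequality because $p_0\ge0$, and the others by continuity in $L^1$. ∎

**Lemma 4** *Let $g(z)=z'\Delta z-c_0$ take both signs, and let $\Delta$ have a positive eigenvalue. Put $\Omega_1=\{g>0\}$, $\Omega_2=\{g<0\}$ and $\Gamma=\{g=0,\ \nabla g\ne0\}$. Let $\nu$ be a finite measure on $\Gamma$, absolutely continuous with respect to surface area. For each $\eta>0$ there are disjoint compact sets $O_1,\dots,O_m\subset\Gamma$ with $\nu(\bigcup O_j)\ge(1-\eta)\nu(\Gamma)$, and vectors $a_1,\dots,a_m,a$, such that*
$$O_j-a_j\subset\Omega_2,\qquad O_j-a_j+a_l\subset\Omega_1\quad(l\ne j), \tag{9}$$
*and $O_j+a$, $O_j-a_j+a$ and $O_j-a_j-a_l+2a$ lie in $\Omega_1$ for all $j$ and $l$.*

*Proof:* It is enough to obtain (9), because $a$ can then be a long eigenvector for a positive eigenvalue. If $\Delta$ has a negative eigenvalue, take $m=1$, a large compact set $O_1$, and a long eigenvector $a_1$ for that eigenvalue.

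Otherwise $\Delta\ge0$ and $c_0>0$. Put $q(z)=(\Delta/c_0)^{1/2}z$. Then $\Gamma=\{|q|=1\}$ and $\Omega_2=\{|q|<1\}$. By Vitali's covering theorem, the unit sphere in the range of $q$ contains finitely many disjoint closed caps $\{u:u_j'u\ge c_j\}$, with $|u_j|=1$ and $2^{-1/2}\le c_j<1$, whose interiors carry almost all the image of $\nu$. (In rank one, the caps are the two points of the sphere.) Take large compact sets $O_j\subset\{z\in\Gamma:u_j'q(z)>c_j\}$, and choose $a_j$ with $q(a_j)=2c_ju_j$.

Consider the lenses $\mathcal L_j=\{w:|w|\le1,\ |w-2c_ju_j|\le1\}$ in the range of $q$. If $w\in\mathcal L_j$, then $w\ne0$ and
$$4c_ju_j'w\ge|w|^2+4c_j^2-1\ge4c_j^2|w|,$$
because $(1-|w|)(4c_j^2-1-|w|)\ge0$. Each lens thus lies in the cone over its cap, and the lenses are disjoint.

For $z\in O_j$, the point $w=q(a_j-z)$ has $|w|^2=1-4c_j\{u_j'q(z)-c_j\}<1$ and belongs to $\mathcal L_j$. For $l\ne j$ it is not in $\mathcal L_l$, so $|w-q(a_l)|>1$. These two inequalities are (9). ∎

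**Lemma 5** *Consider a sequence along which $h\to0$, and densities $\varphi_1=\varphi$ and $\varphi_2=\varphi+\delta f$, where $\delta>0$ and $f$ may vary. Suppose that $f\to f_0$ in the Schwartz space, where $f_0$ is a smooth positive function times a function $g$ as in Lemma 4. Put $S=\int_\Gamma|\nabla f_0|$. Fix $0<\eta<1$ and assume that*
$$\delta\ge\exp\{-(2\pi-3\eta)^2/(2h^2)\}. \tag{10}$$
*Then, far enough along the sequence, there are integrable functions $W_i\ge\varphi_i$ with $|\hat W_1|=|\hat W_2|$ and*
$$\int W_1=\int W_2\le1+\delta\left(\int f_+-\frac{Sh^2}{12}+C\eta h^2\right),$$
*where $C$ does not depend on $\eta$.*

*Proof:* Constants denoted by $C$ do not depend on $\eta$, but the $O$ and $o$ terms may. The singular part of $\{g=0\}$ is empty or a subspace of codimension at least two. The divergence theorem therefore gives
$$0<S=-\int_{\Omega_1}\nabla^2f_0<\infty, \tag{11}$$
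where $\nabla^2$ is the Laplacian.

We measure errors in the translation invariant norm
$$N(r)=\int r^\#(z)dz,\qquad r^\#(z)=\sup_{|y-z|<h}|r(y)| .$$
If $r$ has spectrum in $\{|t|\le2\pi/h\}$, it is reproduced by convolution with a fixed Schwartz kernel rescaled by $h$. In that case $N(r)\le C\|r\|_1$.

*Step 1: smooth contaminations.* Put $\tilde f=f-c_Kh^2\nabla^2f$, and define $b_1=K_h*\tilde f_+$ and $b_2=K_h*\tilde f_-$. These functions are nonnegative and have spectrum in $\{|t|\le1/h\}$. They converge uniformly to $(f_0)_+$ and $(f_0)_-$. Taylor's formula, dominated convergence and (11) give
$$N(b_1-b_2-f)=O(h^4),\qquad\int b_1=\int f_++c_KSh^2+o(h^2). \tag{12}$$

*Step 2: saving mass near $\Gamma$.* Apply Lemma 4 to the measure with density $|\nabla f_0|$ on $\Gamma$. Enlarge the sets $O_j$ to disjoint compact neighborhoods in $\mathbb R^d$ on which $\nabla f_0\ne0$, keeping all the inclusions. Choose smooth $\zeta_j$, with values in $[0,1]$, equal to one on the original set and supported in the interior of the enlarged one. Put $\zeta=\sum\zeta_j$. Then $S_\zeta=\int_\Gamma\zeta|\nabla f_0|$ lies between $(1-\eta)S$ and $S$.

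On $O=\bigcup O_j$ define $\kappa=f/|\nabla f|$, $\mathbf n=\nabla f/|\nabla f|$ and $w=\zeta|\nabla f|$. With the profiles of Lemma 3, put
$$\ell_i=h\,w\,p_i(\kappa/h),\qquad i=1,2,$$
extended by zero. We have $\nabla\kappa=\mathbf n+O(|\kappa|)$. By the coarea formula, $\{z\in O:|\kappa|\le r\}$ has volume $O(r)$, uniformly in $r>0$. For the same reason, every continuous rapidly decreasing function $q$ satisfies
$$\int h\,w\,q(\kappa/h)dz=h^2S_\zeta\int q+o(h^2). \tag{13}$$
The volume bound also gives $N(\ell_i)=O(h^2)$, since $\|\ell_i\|_\infty=O(h)$.

On $O$, Taylor's formula gives $b_1=h|\nabla f|p_0(\kappa/h)+O(h^2)$, and the same for $b_2$ with $-\kappa$ in place of $\kappa$. As $p_0+\zeta p_1\ge0$, the negative part of $b_i+\ell_i$ is $O(h^2)$ and is confined to the support of $\ell_i$. Hence
$$N((b_i+\ell_i)_-)=O(h^3). \tag{14}$$

*Step 3: separating the frequencies.* Let $M_0=m_0(h|D|)$ and $M_1=m_1(h|D|)$. We claim that, for $m=m_0$ and for $m=1-m_0-m_1$,
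$$m(h|D|)\ell_i=h\,w\,(m(D)p_i)(\kappa/h)+o(h^2)\quad\text{in }L^1. \tag{15}$$
To see this, compare $\ell_i(z-hy)$ with $hw(z)p_i(\kappa(z)/h-\mathbf n(z)'y)$. For fixed $y$ they differ by $O(h^2)$ on a set of volume $O(h)$ and vanish elsewhere. For all $y$, both have $L^1$ norm $O(h^2(1+|y|))$. Integrate over $y$ against the radial Schwartz kernel with transform $m(|t|)$, whose one-dimensional marginals have transform $m$. Dominated convergence proves (15).

By (13), (15) and Lemma 3, the functions $M_0(\ell_1-\ell_2)$ and $(1-M_0-M_1)\ell_i$ eventually have $L^1$ norm at most $C\eta h^2$. Their spectra lie in $\{|t|\le2\pi/h\}$, so the same bound holds for $N$. Also, $N((1-M_0)\varphi)$ is at most a power of $1/h$ times $\exp\{-(2\pi-2\eta)^2/(2h^2)\}$. By (10), this is $o(\delta h^2)$.

Define
$$u=M_0\varphi+\delta(b_1+M_0\ell_1),\qquad G_i=M_1\ell_i .$$
The preceding bounds and (12) give
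$$N\big(u+\delta G_i-\varphi_i-\delta(b_i+\ell_i)\big)\le C\eta\delta h^2,\qquad i=1,2. \tag{16}$$
The common part $u$ has $\hat u=0$ for $|t|\ge s/h$, whereas $\hat G_i=0$ for $|t|\le s/h$.

*Step 4: equalizing the moduli.* We add to $G_i$ oscillations located inside $\Omega_i$, where $b_i$ can absorb them. The device is analogous to the reference wave of off-axis holography (Leith and Upatnieks, 1962).

Write $G_1=\sum_jG^j$, where $G^j$ is obtained by replacing $\zeta$ with $\zeta_j$. The operator $1-M_1$ is convolution with a Schwartz kernel at scale $h$. Thus $\|G^j\|_\infty=O(h)$ and $N(G^j)=O(h^2)$, and the part of $G^j$ outside any fixed neighborhood of $O_j$ has $N$-norm $o(h^2)$. The same holds for $G_2$ and the set $O$.

Let $\tau_yr=r(\cdot-y)$. For a fixed $0<\lambda<1$, put
$$X=\sum_j\tau_{-a_j}G^j,\qquad\mathcal J=\sum_l(\tau_{a_l-a}-\tau_{a-a_l}),$$
$$Y_2=G_2+\lambda^{-1}X,\qquad Y_1=\tau_a\exp(\lambda\mathcal J)Y_2 .$$
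The operator $\mathcal J$ is real and bounded for $N$. Its Fourier multiplier, $2i\sum_l\sin t'(a_l-a)$, is purely imaginary. So the $Y_i$ are real and integrable, and
$$|\hat Y_1|=|\hat Y_2|,\qquad\hat Y_i=0\ \text{ for }|t|\le s/h. \tag{17}$$

Expanding the exponential, we find
$$Y_1=G_1+\tau_aG_2+\lambda^{-1}\tau_aX+\sum_{j\ne l}\tau_{a_l-a_j}G^j-\sum_{j,l}\tau_{2a-a_l-a_j}G^j+r_\lambda .$$
Here $N(r_\lambda)=O(\lambda h^2)$, uniformly in $\lambda$. Fix $\lambda$ so small that $N(r_\lambda)\le\eta h^2$.

Put $Z_1=Y_1-G_1-r_\lambda$ and $Z_2=Y_2-G_2$. Then $\|Z_i\|_\infty=O(h)$. By the inclusions in Lemma 4, there is a fixed compact subset of $\Omega_i$ outside which $Z_i$ has $N$-norm $o(h^2)$. On that compact set, $b_i+\ell_i$ converges uniformly to $|f_0|>0$, so eventually $b_i+\ell_i+Z_i\ge0$ there. Together with (14) and (16), this shows that the total deficit
$$r=\sum_{i=1}^2(\varphi_i-u-\delta Y_i)_+$$
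satisfies $N(r)\le C\eta\delta h^2$.

*Step 5: removing the deficit.* Let $c_1=\int_{|y|<1}K(y)dy>0$ and $\bar r=K_h*r^\#/c_1$. Then $\bar r\ge r$ and $\int\bar r=N(r)/c_1$, and $\bar r$ has spectrum in $\{|t|\le1/h\}$. Set
$$W_i=u+\bar r+\delta Y_i\ge\varphi_i .$$
The transforms of $W_1$ and $W_2$ agree for $|t|\le s/h$. By (17), they have equal moduli for $|t|>s/h$. Finally, (12) and (13) give
$$\int W_i\le1+\delta\left(\int f_++c_KSh^2+h^2S_\zeta\int p_1+C\eta h^2\right).$$
The bounds on $\int p_1$ and $S_\zeta$ complete the proof. ∎

**Proof of Theorem 1**

Label the matrices so that the largest eigenvalue of $\Sigma_1^{-1}\Sigma_2$ is at least the reciprocal of the smallest. After a linear transformation, $\Sigma_1=I$. If the functions $W_i$ of Lemma 5 have integral $1+v^*$, the densities $W_i/(1+v^*)$ have the same distribution of differences. They show that
$$e^*\le v^*/(1+v^*). \tag{18}$$

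For (a), take $\delta=1$, $f=f_0=\varphi_2-\varphi$ and $g=\log(\varphi_2/\varphi)$. Then $f_0$ is $g$ times the smooth positive function $\varphi(\exp g-1)/g$. Lemma 5, with $\eta$ and then $h$ small, gives $v^*<v$. By (3) and (18), $e^*<e$.

For (b), consider any sequence of pairs with $e\to0$. Write $\Sigma_2=I+2\delta\Delta$ with $\|\Delta\|=1$ and $\delta\to0$. By (4), $e$ and $\delta$ are of the same order. If $\epsilon>e^*$, both matrices belong to some $\Theta_\epsilon(P)$, and (4) and (8) give $e\le\epsilon_+$. In particular $e^*>0$. Letting $\epsilon$ decrease to $e^*\le e$, we obtain
$$\frac e{e^*}\le1+\frac{\pi^2/3+o(1)}{\log(1/e)}.$$

For the reverse inequality, pass to a subsequence on which $\Delta\to\Delta_0$. By the labeling, $\Delta_0$ has a positive eigenvalue. With $g=g_{\Delta_0}$, the functions $f=(\varphi_2-\varphi)/\delta$ converge to $g\varphi$ in the Schwartz space. Since $\operatorname{div}(\varphi\nabla g)=-2g\varphi$, the divergence theorem gives
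$$S=\int_\Gamma|\nabla g|\varphi=2\int(g\varphi)_+ .$$
This identity is what makes the constant universal. Apply Lemma 5 with $h^2=(2\pi-3\eta)^2/\{2\log(1/\delta)\}$. Since $v=\delta\int f_+$ and $\int f_+\to S/2$, it yields
$$v^*\le v(1-h^2/6+C\eta h^2).$$
By (3) and (18), $e/e^*\ge1+h^2/6-C\eta h^2-O(\delta)$. Taking the limit along the subsequence, and then letting $\eta\to0$, finishes the proof. ∎

**Proof of Theorem 2**

We have $e^*\le e\le\frac12\|f_\delta-f_0\|_1=\frac12\delta\|\dot f\|_1+o(\delta)$.

Suppose that $\epsilon=O(\delta)$, and that members of $V_\epsilon(F_0)$ and $V_\epsilon(F_\delta)$ have the same distribution of differences. Fix an even continuous $\chi$ vanishing at infinity, and put $\psi=\chi*f_0$. Expanding $\int\chi\,dH^*$ around $F_0$, as in Lemma 1, gives
$$\delta\int\psi\dot f\le2\epsilon\|\psi\|_\infty+o(\delta).$$

These functions $\psi$ are uniformly dense among the even continuous functions vanishing at infinity. Indeed, an even finite signed measure $\nu$ that annihilates them satisfies $\nu*f_0=0$. Then $\hat\nu$ vanishes on a dense set, so $\nu=0$. Since $\dot f$ is even, the ratio $\int\psi\dot f/\|\psi\|_\infty$ can be made arbitrarily close to $\|\dot f\|_1$. Hence $e^*\ge\frac12\delta\|\dot f\|_1+o(\delta)$. ∎

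Problem (II) requires one more lemma. It is an elementary relative of the inequality of Linhart (1977) between circumradius and mean width.

**Lemma 6** *Let a nonempty subset of $\mathbb R^p$ have diameter at most $D_0$, and let every triangle with vertices in it have perimeter at most $2W$, where $W\ge D_0$. The radius $R$ of the smallest ball containing it satisfies*
$$4R^2\le\max\{8W^2/9,\ D_0^2+4(W-D_0)^2\}.$$

*Proof:* We may take the set to be closed and the ball to be centered at zero. Then zero is in the convex hull of the points of the set with norm $R$. Among those points choose $u_1,u_2$ at maximal distance $D$, and $u_3$ with $u_3'(u_1+u_2)\le0$.

The distances $a=|u_3-u_1|$ and $b=|u_3-u_2|$ are at most $D$, and $a^2+b^2\ge4R^2$. Thus $4R^2\le2D^2$, which settles the case $D\le2W/3$. Also $(D-a)(D-b)\ge0$, so
$$4R^2\le D^2+(a+b-D)^2\le D^2+4(W-D)^2 .$$
The right side is convex in $D$. On $[2W/3,D_0]$ it is therefore largest at an endpoint. ∎

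**Proof of Theorem 3**

*Lower bounds.* In (I) and (II) we may take $A=I$ and $\sigma=1$. Fix $\eta>0$, and compare the slopes $0$ and $\theta$, where
$$|\theta|=2\gamma\epsilon\{1+(\pi^2/3-\eta)/L\}$$
and, in (I), $\theta$ is parallel to $v$. In (III), compare standard deviations whose logarithms differ by this amount.

By Section 4 and Theorem 1, $e^*<\epsilon$ when $\epsilon$ is small. A difference functional then takes the same value at a member of each neighborhood. One of its two losses is at least half the distance between the parameters. This proves the lower bound in (5). The same argument with $e$ in place of $e^*$ gives $B_{\rm all}(\epsilon)\ge\gamma\epsilon-O(\epsilon^2)$.

*Upper bound for differences.* We show that the center computed from $\Theta_\epsilon(P)$ has loss at most $\gamma\epsilon_+$ whenever the true matrix belongs to $\Theta_\epsilon(P)$. This condition holds for $P=H^*$.

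The distance $\rho$ is affine invariant. Replacing $(x,y)$ by $(A^{-1/2}x,(y-\theta'x)/\sigma)$, or rescaling in (III), we may assume that the true matrix is $I$. In (I) we may also take $|v|=1$. We use the notation of Lemma 1.

In (III), $E|g_i-g_j|=4\varphi(1)|\log(\sigma_i/\sigma_j)|+O(\epsilon^2)$, and (8) gives the result. In regression, every unit vector $v$ satisfies
$$E[g_i\operatorname{sgn}(v'x)\operatorname{sgn}y]=(2/\pi)v'\theta_i+O(\epsilon^2).$$
By (8), the slopes in $\Theta_\epsilon(P)$ form a set of diameter at most $D_0=\pi\epsilon_+$. This settles (I).

In (II), $g_i=\theta_i'x\,y+c_i(y^2-1)$ with $\theta_i$ and $c_i$ of order $\epsilon$. Take three members with distinct slopes, and let $C_i$ be the set where $\theta_i'x\,y$ is the largest of the three. The probability of $C_i$ given $y$ is almost surely constant, so $E1_{C_i}(y^2-1)=0$. The range of three numbers is half the sum of their distances, and therefore
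$$\sum_iE1_{C_i}g_i=E\max_i\theta_i'x\,y=\frac1{2\pi}\sum_{i<j}|\theta_i-\theta_j|. \tag{19}$$

Let $\psi_i=K_h*1_{C_i}$ with $h=L^{-1/2}$. These functions are even and nonnegative, and they sum to one. Apply (6), with $c=1$, to $\psi_i$ and the pair $(i,1)$, and sum over $i$. Since $Eg_1=0$, we get
$$\sum_iE\psi_ig_i\le\epsilon+O(\epsilon/L^2).$$
Moreover, $\|K_h*(g_i\varphi)-g_i\varphi\|_1=O(\epsilon/L)$. By (19), all perimeters are at most $2W$, where $W=\pi\epsilon(1+C/L)$ and $C$ is taken large enough that $W\ge D_0$. Lemma 6 gives $2R\le D_0\{1+O(L^{-2})\}$, which settles (II).

*Upper bound for all functionals.* Use the center computed from $\{\Sigma:H\in V_\epsilon(\Sigma)\}$, and normalize the true nominal distribution to $N(0,I)$. Any other compatible $N(\mu_i,\Sigma_i)$ is at total variation distance $O(\epsilon)$ from it. Thus $\mu_i$ and $\Delta_i$ are $O(\epsilon)$, and
$$H=\varphi+(g_i+\mu_i'z)\varphi+\epsilon(Q_i-\varphi)+O(\epsilon^2).$$
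Even functions annihilate the term in $\mu_i$. So (6) holds, with error $O(\epsilon^2)$, for every even measurable $\psi$ bounded by one. Repeating the argument above with $\operatorname{sgn}(g_i-g_j)$ and $1_{C_i}$ gives $B_{\rm all}(\epsilon)\le\gamma\epsilon+O(\epsilon^2)$. ∎

**Proof of Theorem 4**

Let $P_n$ be the empirical distribution of the $n$ within-pair differences. Its expectation $\bar P_n=n^{-1}\sum H_j^*$ belongs to $\mathcal C_\epsilon(\Sigma)$. The sets defining $\rho$ form a Vapnik–Chervonenkis class. The uniform law of large numbers for such classes, whose proof by symmetrization needs only independence, shows that $\rho(P_n,\bar P_n)\to0$ in probability, uniformly in the $H_j$.

Hence $\Sigma\in\Theta_\epsilon(P_n)$ with probability tending uniformly to one. On that event, by the preceding proof, the center computed from $\Theta_\epsilon(P_n)$ has loss at most $\gamma\epsilon_+$.

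For the lower bound, take the two distributions with a common $H^*$ used in the proof of Theorem 3. Under either model, translate the pairs by independent vectors that are uniform on a ball of radius $R$. Represent each pair as $(z_1,z_1-z_2)$. As $R\to\infty$, its distribution approaches in total variation the product of that uniform distribution and $H^*$.

For each $n$, the two mixtures of sampling distributions can thus be made arbitrarily close. If $b$ is less than half the distance between the two parameters, every estimator has $\sup\Pr(\text{loss}>b)\ge1/2$. This proves the lower bound. ∎
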